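\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{\Large Spectral van Trees inequality:\\ Optimal Hellinger lower bounds and a local asymptotic\\ minimax theorem with stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

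\begin{document}
\maketitle

\begin{abstract}
Minimax lower bounds built from the Hellinger distance require neither a regular model nor a smooth functional. The generalized van Trees inequality of Takatsu and Kuchibhotla is such a bound. Its constant is sharp in regular models but not in irregular ones. We replace it by an inequality based on the spectrum of the Hellinger affinity kernel, using a formula from quantum estimation. For real functionals, we prove that the resulting bound dominates every valid lower bound that is monotone in the pairwise Hellinger distances. We then prove a local asymptotic minimax theorem for models with Hellinger exponent $\alpha\in(0,2]$ and directionally differentiable functionals. Its constant is one quarter of the Fisher information of a symmetric $\alpha$-stable law. For $\alpha=2$ this is the H\'ajek--Le Cam constant. For $\alpha\le1$, with a scalar parameter or elliptical Hellinger geometry, we construct a model that attains it. For the uniform endpoint the new constant is $1/2$, the largest that pairwise Hellinger distances can yield, while the earlier inequality cannot exceed $1/48$. The gain is unbounded as $\alpha\to0$.
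\end{abstract}

{\small\noindent\textit{Keywords---} van Trees inequality, Hellinger distance, Local asymptotic minimax theorem, Stable laws, Irregular models, Non-differentiable functionals}

\tableofcontents

\section{Introduction}
To call an estimator efficient, one needs a lower bound with the right constant. In regular models the local asymptotic minimax (LAM) theorem supplies that constant \citep{hajek,lecam}. It depends on the model only through the Fisher information, that is, through the local behavior of the Hellinger distance. Many models have no finite Fisher information, but their squared Hellinger distance behaves like $\|h\|^\alpha$ for some $\alpha<2$. It is classical that parameters of such models cannot be estimated faster than $n^{-1/\alpha}$ \citep{ih}. We ask which constant the Hellinger distance forces.

More generally, consider the minimax risk
\begin{equation}\label{eq:risk}
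\inf_T\,\sup_{\theta\in\Theta}\,\E_\theta\|T(X)-\psi(\theta)\|^2
\end{equation}
for an arbitrary model $\{P_\theta:\theta\in\Theta\}$ and a measurable functional $\psi:\Theta\to\R^k$. \citet{tk} gave a non-asymptotic Hellinger bound for \eqref{eq:risk} that recovers the LAM constant in regular models and the rate in irregular ones. This paper strengthens their bound and identifies when no further improvement is possible.

\subsection{Summary of main results}
Given a prior $Q$, we construct a coupling $\Pi_Q$ of $Q$ with itself from the distances $H(P_s,P_t)$ alone. Theorem~\ref{thm:main} states that, for every estimator and every measurable functional,
\[
\int\E_\theta\|T(X)-\psi(\theta)\|_2^2\,dQ(\theta)\ \ge\ \cS_Q(\psi):=\frac12\iint\|\psi(s)-\psi(t)\|_2^2\,d\Pi_Q(s,t).
\]
There is no shift or smooth approximation to choose, and no bias term to subtract. Our two main results concern the strength of this approach.

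First, for real $\psi$, the bound $\sup_Q\cS_Q(\psi)$ is at least as large as \emph{every} valid lower bound that does not decrease when the Hellinger distances decrease (Theorem~\ref{thm:dom}). This includes the Hellinger bound of \citet{tk}, which is in fact improved for each fixed prior (Proposition~\ref{prop:compare}).

Second, we extend the LAM theorem to irregular models (Theorem~\ref{thm:lam}). In its simplest form, suppose $H^2(P_s,P_t)\sim\gamma|s-t|^\alpha$ as $s,t\to\theta_0\in\R$, and let $\psi'_\pm$ be the one-sided derivatives of $\psi$ at $\theta_0$. With $n$ independent and identically distributed (IID) observations,
\begin{equation}\label{eq:intro}
\lim_{c\to\infty}\liminf_{n\to\infty}\inf_T\sup_{|\theta-\theta_0|<cn^{-1/\alpha}}n^{2/\alpha}\,\E_\theta|T-\psi(\theta)|^2
\ \ge\ \frac{J_\alpha}{4}\Big(\frac2\gamma\Big)^{2/\alpha}\max_{\pm}|\psi'_\pm|^2.
\end{equation}
Here $J_\alpha$ is the Fisher information for location of the stable law with characteristic function $e^{-|h|^\alpha}$. For $\alpha\in(0,1]\cup\{2\}$, equality holds in a model with the same limiting Hellinger distances (Theorem~\ref{thm:sharp}). For $1<\alpha<2$, the constant is optimal up to a factor of at most $\pi^2/4$.

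We also show that, in a Gaussian shift model with a Gaussian prior, $\cS_Q(\psi)$ is at least $3/4$ of the exact Bayes risk. This holds in every dimension and for every square-integrable $\psi$ (Lemma~\ref{lem:gauss}).

\subsection{Motivation}
\subsubsection{Limitations of a single shift}
The Hellinger bound of \citet{tk} compares the joint law of the data and the parameter with one translate of that law. It vanishes unless their squared Hellinger distance is below $1/4$. Little is lost in the regular limit, where infinitesimal shifts suffice. In an irregular model the bound tends to zero with the shift, and the larger shifts that it cannot use matter. For $\mathrm{Unif}(0,\theta)$, those authors obtain the constant $0.0635^2$ from it, against a true value of $1$. They leave open whether a better prior and parametrization can close the gap. Lemma~\ref{lem:unif} shows that they cannot.

\subsubsection{Existing lower bounds and related ideas}
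The van Trees inequality has weighted forms \citep{gl,tsang} and holds under Hellinger differentiability \citep{gs}. Recently, \citet{young} combined a weight with the approximation step of \citet{tk} and obtained better constants. All of these bounds need finite Fisher information.

For irregular models, \citet{ih}, \citet{shemyakin} and \citet{lin} give bounds in terms of the Hellinger exponent. \citet{dsh} use matrices of Hellinger affinities to relate bias and variance. The closest classical relative of our results is the bound of \citet{ww}, which also permits several shifts. In the common-support case, its version with exponent $1/2$ amounts to testing the Fisher information in Theorem~\ref{thm:fourier} against sine polynomials. We do not know of earlier work that identifies the stable-law constant or shows that it is attained. Bounds based on testing errors \citep{merhav} or on the chi-squared divergence use other features of the model, and we do not claim to dominate them.

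Several ingredients are borrowed from quantum estimation, where a unit vector such as a root density is a pure state. The variational formula behind Theorem~\ref{thm:main} is that of \citet{personick}, and $4\cS_Q$ is a quantum Fisher information \citep[see][]{tp}. Averaging over imaginary powers is a device from the theory of recovery maps \citep{junge}. Theorem~\ref{thm:fourier} is a vector-valued form of the uncertainty inequality of \citet{stam}, and the law in Definition~\ref{def:dual} appears in the theory of covariant measurements \citep[Chapter IV]{holevo}. We claim no novelty for these ingredients, and we prove the forms we use. They do not show that a bound is attained by a classical model, whose root densities must be nonnegative. For that step we use a theorem of \citet{bs} on positive stable densities.

\subsection*{Organization.}
Section~\ref{sec:setup} recalls the bound to be improved. Section~\ref{sec:general} contains the non-asymptotic results, and Section~\ref{sec:asym} the LAM theorem and its optimality. Section~\ref{sec:app} gives applications and Section~\ref{sec:end} concludes. Proofs are in the appendices.

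\subsection*{Notation.}
We write $\|\cdot\|_2$ for the Euclidean norm and $[x]_+=\max(x,0)$. On $\R^k$, $\|\cdot\|$ is an arbitrary norm, and on a Hilbert space it is the Hilbert norm. The Fourier transform $\mathcal F$ is normalized to be unitary. For a density $\sigma$ on $\R^d$, the Fisher information for location is defined by $b^\top\cI(\sigma)b=4\int(\partial_b\sqrt\sigma)^2$. This is $+\infty$ if the weak derivative is not in $L_2$.

\section{Setup and background}\label{sec:setup}
\subsection{Preliminaries}
The sample space and $\Theta$ are standard Borel spaces. The laws $P_\theta$ have jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. The observation $X$ is the whole data set, and need not be an IID sample. Put $\cH=L_2(\nu)$ and $\xi_\theta=\sqrt{p_\theta}\in\cH$. The affinity of two laws is $\aff(P,P')=\int\sqrt{dP\,dP'}$, and $H^2=2-2\aff$. The \emph{affinity kernel} of the model is
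\[
\rho(s,t)=\langle\xi_s,\xi_t\rangle=1-\tfrac12H^2(P_s,P_t).
\]
Passing to $n$ IID observations replaces $\rho$ by $\rho^n$.

For Borel laws on a metric space, we have the standard formula
\begin{equation}\label{eq:var}
\aff(P,P')=\inf_f\frac12\Big\{\int f\,dP+\int f^{-1}dP'\Big\},
\end{equation}
where $f$ is continuous and $0<\inf f\le\sup f<\infty$. One direction is the arithmetic--geometric mean inequality. The other follows by approximating truncations of $(dP'/dP)^{1/2}$. Thus the affinity is jointly concave and weakly upper semicontinuous.

\subsection{The generalized van Trees inequality}
Let $\Theta\subseteq\R^d$, $\theta\sim Q$ and $X\mid\theta\sim P_\theta$. Write $\PP_h$ for the law of $(X,\theta-h)$.

\begin{theorem}[{\citealp[Theorem 7]{tk}}]\label{thm:tk}
Let $\Theta=\R^d$ and $\Delta_h(t)=\psi(t)-\psi(t-h)$. Set
\[
A=\frac{\|\int\Delta_h\,dQ\|^2}{4H^2(\PP_0,\PP_h)},\qquad B=\int\|\Delta_h\|^2dQ.
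\]
For every $Q$ and $h$, the risk \eqref{eq:risk} is at least $[\sqrt A-\sqrt B]_+^2$.
\end{theorem}
We consider only pairs $(Q,h)$ with $B<\infty$ and $H(\PP_0,\PP_h)>0$. Other parameter sets are handled in that paper by reparametrization.

\section{General minimax lower bounds from Hellinger distances}\label{sec:general}
\subsection{Lower bound based on the spectrum of the affinity}
Fix any prior $Q$ on $\Theta$. The integral operator with kernel $\rho$ on $L_2(Q)$ is positive semidefinite and has trace one. Let $\lambda_j$ be its positive eigenvalues, with real orthonormal eigenfunctions $e_j$. The Schmidt decomposition of $(x,\theta)\mapsto\xi_\theta(x)$ gives orthonormal $u_j\in\cH$ such that
\begin{equation}\label{eq:schmidt}
\xi_\theta=\sum_j\sqrt{\lambda_j}\,e_j(\theta)u_j\quad\text{and}\quad\sum_j\lambda_je_j(\theta)^2=1\qquad\text{for $Q$-almost every }\theta.
\end{equation}
For $\tau\in\R$, let $G_\tau(s,t)=\sum_j\lambda_j^{1/2+i\tau}e_j(s)e_j(t)$, with convergence in $L_2$. By \eqref{eq:schmidt}, $\int|G_\tau(s,t)|^2dQ(t)=1$ for almost every $s$. Since $\sech(\pi\tau)$ is a probability density,
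\[
d\Pi_Q(s,t):=\Big\{\int_\R|G_\tau(s,t)|^2\sech(\pi\tau)\,d\tau\Big\}\,dQ(s)\,dQ(t)
\]
is a symmetric probability measure with both marginals equal to $Q$. Define
\[
\cS_Q(\psi):=\frac12\iint\|\psi(s)-\psi(t)\|_2^2\,d\Pi_Q(s,t)\in[0,\infty].
\]

\begin{theorem}[Spectral van Trees inequality]\label{thm:main}
Let $M$ be a matrix with $\|Mz\|_2\le\|z\|$ for all $z\in\R^k$. For every prior $Q$, measurable $\psi:\Theta\to\R^k$ and estimator $T$,
\[
\sup_{\theta\in\Theta}\E_\theta\|T-\psi(\theta)\|^2\ \ge\ \int\E_\theta\|T-\psi(\theta)\|^2dQ(\theta)\ \ge\ \cS_Q(M\psi).
\]
For real $\psi\in L_2(Q)$ and $\psi_{jl}=\int\psi e_je_l\,dQ$,
\begin{equation}\label{eq:series}
\cS_Q(\psi)=\int\psi^2dQ-\sum_{j,l}\frac{2\lambda_j\lambda_l}{\lambda_j+\lambda_l}\,\psi_{jl}^2.
\end{equation}
\end{theorem}
For a prior on $N$ points, one $N\times N$ eigendecomposition gives the bound for all functionals.

\subsection{Comparison with all monotone Hellinger bounds}
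\begin{definition}
Fix $\Theta$ and a real functional $\psi$. A \emph{monotone Hellinger bound} assigns to every model $P=\{P_\theta\}$ a number $\mathcal B(P)$ not exceeding its minimax squared risk, in such a way that $\mathcal B(P')\ge\mathcal B(P)$ whenever $H(P'_s,P'_t)\le H(P_s,P_t)$ for all $s,t$.
\end{definition}
Any argument that uses only upper bounds on pairwise Hellinger distances gives such a bound. Examples are Theorem~\ref{thm:tk}, optimized over priors, shifts and parametrizations, and the Hellinger versions of the Le Cam and Ziv--Zakai bounds.

\begin{theorem}\label{thm:dom}
Let $\psi$ be real, and let $\cS^*$ be the supremum of $\cS_Q(\psi)$ over finitely supported priors. If $\cS^*<\infty$, there is a model $\{P'_\theta:\theta\in\Theta\}$ on $\R$ such that, for all $s,t,\theta\in\Theta$,
\[
H(P'_s,P'_t)\le H(P_s,P_t)\qquad\text{and}\qquad\int\{y-\psi(\theta)\}^2dP'_\theta(y)\le\cS^*.
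\]
Consequently, every monotone Hellinger bound satisfies
\[
\mathcal B(P)\ \le\ \cS^*\ \le\ \inf_T\sup_{\theta\in\Theta}\E_\theta|T-\psi(\theta)|^2.
\]
\end{theorem}

The next result makes the comparison prior by prior. Its last part shows that Theorem~\ref{thm:tk} never exceeds a two-point quantity.

\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:tk}, for each $Q$ and $h$ there is a matrix $M$ as in Theorem~\ref{thm:main} with $\cS_Q(M\psi)\ge[\sqrt A-\tfrac12\sqrt B]_+^2$.
\item[(ii)] Let $\Theta\subset\R^d$ be bounded and open, and let $Q$ have a positive density $q$ on $\Theta$. Suppose $\theta\mapsto\xi_\theta$ is Lipschitz, so that the Fisher information $\cI(\theta)$ exists almost everywhere. Let $\phi:\Theta\to\R$ and $a:\overline\Theta\to\R^d$ be Lipschitz, with $a=0$ on $\partial\Theta$. For real $\psi$, with $0/0=0$,
\[
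\sqrt{\cS_Q(\psi)}\ \ge\ \frac{|\int a^\top\nabla\phi\,d\theta|}{\big[\int\{(\dv a)^2+a^\top\cI a\}\,q^{-1}d\theta\big]^{1/2}}-\|\psi-\phi\|_{L_2(Q)}.
\]
\item[(iii)] If $\rho(s,t)<1$ for $s\ne t$, then for every prior, shift and parametrization,
\[
[\sqrt A-\sqrt B]_+^2\ \le\ \sup_{s\ne t}\,\|\psi(s)-\psi(t)\|^2\Big[\frac1{4\{1-\rho(s,t)^2\}}-1\Big]_+.
\]
\end{enumerate}
\end{proposition}
Under the stated Lipschitz conditions, taking $a=qv$ in (ii) and optimizing over $v\in\R^d$ gives the approximation bound of \citet[Theorem 5]{tk}. Replacing $q$ in this choice by another scalar function gives the augmented bound of \citet[Theorem 8]{young}.

\subsection{Lower bound based on the Fourier transform}
For linear functionals the eigendecomposition can be avoided. It is enough to know the distances $H(\PP_0,\PP_h)$ of Theorem~\ref{thm:tk}, provided all shifts are used together.

\begin{definition}\label{def:dual}
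For a density $\sigma$ on $\R^d$, let $Z_\sigma$ be a random vector with density $|\mathcal F^{-1}\sqrt\sigma|^2$.
\end{definition}
By Plancherel's theorem,
\begin{equation}\label{eq:dual}
\E e^{i\omega^\top Z_\sigma}=\int\sqrt{\sigma(w)\sigma(w+\omega)}\,dw=:\mathfrak a(\sigma,\omega),\qquad\E(b^\top Z_\sigma)^2=\tfrac14\,b^\top\cI(\sigma)b.
\end{equation}

\begin{theorem}\label{thm:fourier}
Let $\Theta\subseteq\R^d$ be a Borel set and let $Q$ have a Lebesgue density. Then $h\mapsto1-\frac12H^2(\PP_0,\PP_h)$ is the characteristic function of a density $\sigma_Q$, and:
\begin{enumerate}
\item[(i)] $|\E_{\PP_0}e^{i\{T(X)-\omega^\top\theta\}}|\le\mathfrak a(\sigma_Q,\omega)$ for every real statistic $T$ and every $\omega\in\R^d$;
\item[(ii)] if $Q$ has a finite second moment and $\psi(\theta)=b^\top\theta$, then $\cS_Q(\psi)\ge\frac14b^\top\cI(\sigma_Q)b$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the van Trees inequality]
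In the regular case $H^2(\PP_0,\PP_h)=\frac14h^\top\mathcal Jh+o(\|h\|_2^2)$, where $\mathcal J$ is the prior information plus the average Fisher information. Then $\sigma_Q$ has covariance $\mathcal J/4$. The Cram\'er--Rao inequality for $\sigma_Q$ gives $\frac14\cI(\sigma_Q)\succeq\mathcal J^{-1}$, which is the van Trees bound. In an irregular model $\sigma_Q$ has infinite variance, so this last step loses everything, although $\cI(\sigma_Q)$ is still positive.
\end{remark}

\section{Asymptotic properties}\label{sec:asym}
\subsection{Local asymptotic minimax theorem for irregular models}
Consider models $\{P_{n,u}:u\in U_n\}$ with affinity kernels $\rho_n$, and measurable functionals $g_n:U_n\to\R^k$. Each bounded subset of $\R^d$ is assumed to lie in $U_n$ for all large $n$. We impose three conditions.
\begin{enumerate}
\item[(A1)] $\rho_n(u,v)\to\kappa(u-v)$ for all $u,v$, where $\kappa$ is the characteristic function of a density $\sigma$.
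\item[(A2)] $g_n(u)\to g(u)$ for all $u$, where $g(ru)=rg(u)$ for $r>0$.
\item[(A3)] The loss has the form $\ell(z)=\|Mz\|_2^2+\int(1-\cos\omega^\top z)\,d\eta(\omega)$ for some matrix $M$ and some $\sigma$-finite measure $\eta$.
\end{enumerate}
Condition (A3) covers $\|z\|_2^r$ for $0<r\le2$, as well as $\|z\|_1$ and $1-e^{-\|z\|_2^2}$. Convergence of likelihood ratios is not required. Let $\mathcal D(g)$ be the set of Jacobian matrices of $g$ at its points of differentiability.

\begin{theorem}\label{thm:lam}
Under (A1)--(A3),
\begin{equation}\label{eq:lam}
\lim_{c\to\infty}\liminf_{n\to\infty}\inf_T\sup_{\|u\|_2<c}\E_{n,u}\,\ell\{T-g_n(u)\}\ \ge\ \sup_{D\in\mathcal D(g)}\E\,\ell(DZ_\sigma).
\end{equation}
For $\ell=\|\cdot\|_2^2$, the right side is $\frac14\sup_{D\in\mathcal D(g)}\tr\{D\,\cI(\sigma)D^\top\}$.
\end{theorem}

\begin{corollary}\label{cor:iid}
Let $\theta_0$ be interior to $\Theta\subseteq\R^d$. Suppose that
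\[
H^2(P_s,P_t)=\Lambda(s-t)+o(\|s-t\|_2^\alpha)\qquad\text{as }s,t\to\theta_0,
\]
where $\Lambda$ is continuous, positive away from $0$, and homogeneous of degree $\alpha\in(0,2]$. Suppose $\psi$ has a one-sided directional derivative $g(u)$ at $\theta_0$ in each direction $u$. Then $e^{-\Lambda/2}$ is the characteristic function of a symmetric $\alpha$-stable density $\sigma$, and for losses satisfying (A3),
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\inf_T\sup_{\|\theta-\theta_0\|_2<cn^{-1/\alpha}}\E_{P_\theta^n}\,\ell\big(n^{1/\alpha}\{T-\psi(\theta)\}\big)\ \ge\ \sup_{D\in\mathcal D(g)}\E\,\ell(DZ_\sigma).
\]
In particular, \eqref{eq:intro} holds.
\end{corollary}
In a regular model, $\sigma=N(0,\cI(\theta_0)/4)$ and $Z_\sigma\sim N(0,\cI(\theta_0)^{-1})$. We recover the H\'ajek--Le Cam bound for these losses. When $\kappa(h)=e^{-|h|}$, the density $\sigma$ is Cauchy and $J_1=1/2$. In that case
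\begin{equation}\label{eq:bessel}
Z_\sigma\text{ has density }\frac2{\pi^2}K_0(|z|)^2\text{ and variance }\frac18,
\end{equation}
where $K_0$ is the modified Bessel function of the second kind.

\subsection{Optimality of the constant}
\begin{theorem}\label{thm:sharp}
Let $\kappa(h)=\exp(-\|Ch\|_2^\alpha)$ with $C$ invertible.
\begin{enumerate}
\item[(i)] Let $0<\alpha\le1$ or $\alpha=2$. The location model $Y=u+Z_\sigma$ has affinity kernel exactly $\kappa(u-v)$. With this model for every $n$ and $g_n=g$, equality holds in \eqref{eq:lam} for all linear $g$ and all losses in (A3). When $d=k=1$ and the loss is quadratic, equality holds for every $g$ in (A2). In both cases $g(Y)$ attains the bound.
\item[(ii)] Let $1<\alpha<2$. There is a model with affinity kernel $\kappa(u-v)$ and an unbiased estimator of $u$ whose covariance is at most $c_d\,\cI(\sigma)/4$ for every $u$. Here $c_d=\pi^2/4$ for $d\le2$, and $c_d=\min\{\pi^2/4,\,d/(d-2)\}$ for $d\ge3$.
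\end{enumerate}
\end{theorem}
For a scalar parameter, every kernel in Corollary~\ref{cor:iid} has this form. Part (i) therefore determines the smallest LAM risk compatible with the limiting Hellinger distances whenever $\alpha\le1$. Part (ii) shows that the constant also becomes sharp for $1<\alpha<2$ as $d\to\infty$.

\section{Applications: Explicit lower bounds}\label{sec:app}
\subsection{The endpoint of a uniform distribution}
\begin{example}\label{ex:unif}
We observe $n$ IID draws from $\mathrm{Unif}(0,\theta)$ and estimate $\theta$ on $|\theta-\theta_0|<c/n$. The \emph{constant} of a lower bound is obtained by multiplying it by $n^2/\theta_0^2$, taking the lower limit in $n$, and then letting $c\to\infty$.
\end{example}
\begin{lemma}\label{lem:unif}
In Example~\ref{ex:unif}, Corollary~\ref{cor:iid} gives the constant $1/2$. No choice of prior, shift and parametrization in Theorem~\ref{thm:tk} gives more than $1/48$. No bound that is valid for all models, and depends on the model only through its affinity kernel, gives more than $1/2$.
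\end{lemma}
For comparison, the two-point lemma of \citet{tk} gives about $0.056$. The gap between $1/2$ and the true value $1$ reflects properties of the uniform model that its affinity kernel does not record.

\subsection{Densities with a pole or a boundary}
\begin{example}\label{ex:pole}
A location family with a pole of order $|x|^{\alpha-1}$, $0<\alpha<1$, has Hellinger exponent $\alpha$ \citep[Chapter VI]{ih}. After rescaling, the limiting affinity is $\kappa(h)=e^{-|h|^\alpha}$. We compare bounds for estimating $u\in\R$ under this kernel. The flat-prior Hellinger form of the Weiss--Weinstein bound with one shift is
\[
W_\alpha=\sup_{h>0}\frac{h^2\kappa(h)^2}{2\{1-\kappa(2h)\}}.
\]
\end{example}
\begin{lemma}\label{lem:pole}
In Example~\ref{ex:pole}, Theorem~\ref{thm:tk} gives at most $\frac34\,6^{-2/\alpha}$, whereas Theorem~\ref{thm:lam} gives
\[
\frac{J_\alpha}4\ \ge\ \frac{\Gamma(3/\alpha)}{4\cdot8^{1/\alpha}\,\Gamma(1/\alpha)}.
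\]
Moreover, $J_\alpha/W_\alpha\ge c\,(27/8)^{1/\alpha}$ for some $c>0$ and all small $\alpha$.
\end{lemma}
At $\alpha=1/2$ the gain over Theorem~\ref{thm:tk} already exceeds $800$. As $\alpha\to0$, that bound tends to zero while the optimal constant tends to infinity.

\begin{remark}[Nuisance parameters]
Let $P_\theta$ be uniform on the unit ball centered at $\theta\in\R^d$. Then $\kappa(h)=e^{-c\|h\|_2}$, where $c$ is the ratio of the volumes of the unit balls in $\R^{d-1}$ and $\R^d$. The standard multivariate Cauchy law has Fisher information $\frac{d+1}{d+3}I_d$. Corollary~\ref{cor:iid} therefore gives $\frac{d+1}{4(d+3)c^2}$ for one coordinate of $\theta$. Applied to straight-line submodels, it gives at most $\frac1{8c^2}$. Unlike in the regular case, restricting to a least favorable line weakens the bound.
\end{remark}

\subsection{Non-differentiable functionals of a Gaussian mean}
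\begin{example}\label{ex:gauss}
Let $X\sim N(\theta,\Sigma)$ in $\R^d$ with $\Sigma$ positive definite, and let $Q$ be a nondegenerate Gaussian prior. Write $\mathcal R_Q(\psi)$ for the exact Bayes risk under squared loss.
\end{example}
\begin{lemma}\label{lem:gauss}
In Example~\ref{ex:gauss}, every $\psi\in L_2(Q)$ satisfies $\frac34\mathcal R_Q(\psi)\le\cS_Q(\psi)\le\mathcal R_Q(\psi)$. The second inequality is an equality for affine $\psi$.
\end{lemma}
Theorem~\ref{thm:tk} has no such guarantee at a given prior. Take $\Sigma=1/n$, $Q=N(0,1)$ and $\psi=1\{\theta>0\}$. Then $\mathcal R_Q(\psi)=(2\pi)^{-1}\arccos\{n/(n+1)\}\asymp n^{-1/2}$. Here $|\int\Delta_h\,dQ|\le|h|$ and $H^2(\PP_0,\PP_h)=2-2e^{-(n+1)h^2/8}$. Since $A>B$ requires $H^2(\PP_0,\PP_h)<1/4$, Theorem~\ref{thm:tk} gives only $O(n^{-1})$ at this prior.

\section{Concluding remarks}\label{sec:end}
Using the whole affinity kernel yields a bound that dominates all monotone Hellinger bounds. It also yields a LAM theorem in which the usual Gaussian law is replaced by the Fourier dual of a stable law. Two questions remain open. For $1<\alpha<2$, we have located the optimal constant only up to the factor $c_d$. For $\alpha\le1$, optimality holds among all sequences of models satisfying (A1), and we do not claim that the extremal model is a limit of IID models. A bound that uses independence beyond the identity $\rho_n=\rho^n$ could have a larger constant.

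\appendix
\section{Proofs of the general lower bounds}
For real $\psi\in L_2(Q)$ and a bounded self-adjoint operator $L$ on $\cH$, put
\[
R_\psi(L)=\int\|\{L-\psi(\theta)\}\xi_\theta\|^2\,dQ(\theta).
\]
If $L$ is multiplication by a bounded statistic, this is the Bayes risk of that statistic. The minimization in the next lemma is due to \citet{personick}.

\begin{lemma}\label{lem:var}
For real $\psi\in L_2(Q)$, formula \eqref{eq:series} holds and $\cS_Q(\psi)=\inf_LR_\psi(L)$. If $Q$ is finitely supported, an operator of finite rank attains the infimum.
\end{lemma}
\begin{proof}
By Bessel's inequality and \eqref{eq:schmidt},
\begin{equation}\label{eq:summable}
\sum_{j,l}\lambda_j\psi_{jl}^2\le\sum_j\lambda_j\|\psi e_j\|^2_{L_2(Q)}=\int\psi^2dQ.
\end{equation}
Hence $\psi(s)G_\tau(s,t)=\sum_j\lambda_j^{1/2+i\tau}(\psi e_j)(s)e_j(t)$ is a convergent orthogonal series in $L_2(Q\otimes Q)$. Its inner product with the corresponding series for $\psi(t)G_\tau(s,t)$ is
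\[
\iint\psi(s)\psi(t)|G_\tau(s,t)|^2dQ(s)dQ(t)=\sum_{j,l}\sqrt{\lambda_j\lambda_l}\,\cos\Big(\tau\log\frac{\lambda_j}{\lambda_l}\Big)\psi_{jl}^2.
\]
The sum converges absolutely and uniformly in $\tau$ by \eqref{eq:summable}. We integrate it using
\begin{equation}\label{eq:sech}
\int_\R\cos(2y\tau)\sech(\pi\tau)\,d\tau=\sech y.
\end{equation}
The coefficient of $\psi_{jl}^2$ becomes $2\lambda_j\lambda_l/(\lambda_j+\lambda_l)$. Since $\cS_Q(\psi)=\int\psi^2dQ-\iint\psi(s)\psi(t)\,d\Pi_Q$, this proves \eqref{eq:series}.

Next let $L_{jl}=\langle u_j,Lu_l\rangle=L_{lj}$. By \eqref{eq:schmidt} and Bessel's inequality,
\begin{align*}
R_\psi(L)-\int\psi^2dQ&=\sum_j\lambda_j\|Lu_j\|^2-2\sum_{j,l}\sqrt{\lambda_j\lambda_l}\,\psi_{jl}L_{jl}\\
&\ge\sum_{j,l}\Big\{\frac{\lambda_j+\lambda_l}2L_{jl}^2-2\sqrt{\lambda_j\lambda_l}\,\psi_{jl}L_{jl}\Big\}.
\end{align*}
Equality holds if the range of $L$ lies in the span of the $u_j$. Each summand is minimized at $L^\circ_{jl}=2\sqrt{\lambda_j\lambda_l}\,\psi_{jl}/(\lambda_j+\lambda_l)$, with value $-2\lambda_j\lambda_l\psi_{jl}^2/(\lambda_j+\lambda_l)$. Thus $R_\psi(L)\ge\cS_Q(\psi)$. The operators $\sum_{j,l\le N}L^\circ_{jl}\,u_j\otimes u_l$ approach this value as $N\to\infty$. They reach it when there are finitely many $\lambda_j$.
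\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Summing over the coordinates of $M\psi$ reduces the claim to real $\psi$ and $T$. Let $\psi_N,T_N$ be their projections onto $[-N,N]$. Projection is a contraction, so Lemma~\ref{lem:var} gives
\[
\int\E_\theta(T-\psi)^2dQ\ge\int\E_\theta(T_N-\psi_N)^2dQ\ge\cS_Q(\psi_N).
\]
Fatou's lemma under $\Pi_Q$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:dom}}
Let $\mathcal C$ be the set of families $P'=(P'_\theta)_{\theta\in\Theta}$ of probability measures on $[-\infty,\infty]$ with $\aff(P'_s,P'_t)\ge\rho(s,t)$ for all $s,t$. By \eqref{eq:var} and Tychonoff's theorem, $\mathcal C$ is convex and compact in the product of the weak topologies. Each map
\[
r_\theta(P')=\int\{y-\psi(\theta)\}^2dP'_\theta(y)\in[0,\infty]
\]
is affine and lower semicontinuous.

\paragraph{One prior.}
Let $Q$ be finitely supported, and let $L$ be the minimizer in Lemma~\ref{lem:var}. Write $L=\sum_ay_aE_a$, with finitely many distinct eigenvalues $y_a$ and orthogonal projections $E_a$ that sum to the identity. For every $\theta\in\Theta$, set $P'_\theta=\sum_a\|E_a\xi_\theta\|^2\delta_{y_a}$. Then
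\[
\aff(P'_s,P'_t)=\sum_a\|E_a\xi_s\|\,\|E_a\xi_t\|\ge\sum_a\langle E_a\xi_s,E_a\xi_t\rangle=\rho(s,t),
\]
so $P'\in\mathcal C$. Also $r_\theta(P')=\|\{L-\psi(\theta)\}\xi_\theta\|^2<\infty$ for all $\theta$, and $\int r_\theta(P')\,dQ=\cS_Q(\psi)\le\cS^*$.

\paragraph{All parameters.}
Fix a finite set $F\subseteq\Theta$ and $\varepsilon>0$. The vectors $(r_\theta(P'))_{\theta\in F}$ with $P'\in\mathcal C$ and finite entries form a nonempty convex set. Suppose it misses the open set $(-\infty,\cS^*+\varepsilon)^F$. A separating hyperplane then gives a probability vector $Q$ on $F$ with $\int r_\theta\,dQ\ge\cS^*+\varepsilon$ for all these vectors. This contradicts the preceding paragraph.

Therefore the closed sets $\{P'\in\mathcal C:\max_{\theta\in F}r_\theta(P')\le\cS^*+\varepsilon\}$ are nonempty. As $F$ and $\varepsilon$ vary, they have the finite intersection property, and so have a common point $P'$. Its risks are at most $\cS^*$. In particular, no $P'_\theta$ charges $\pm\infty$.

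Finally, $H(P'_s,P'_t)\le\|\xi_s-\xi_t\|$, so $P'_\theta$ is a Hellinger-continuous function of $\xi_\theta$. Since $\cH$ is separable, the family is dominated and has jointly measurable densities. It is thus a model in our sense. The estimator $T(y)=y$ shows that $\mathcal B(P)\le\mathcal B(P')\le\cS^*$. The remaining inequality is Theorem~\ref{thm:main}.\qed

\subsection{Proof of Proposition~\ref{prop:compare}}
Let $Q_h$ be the law of $\theta-h$ and $\mu=Q+Q_h$. In $L_2(\mu;\cH)$, define
\[
F_0(t)=\sqrt{\tfrac{dQ}{d\mu}(t)}\,\xi_t,\qquad F_h(t)=\sqrt{\tfrac{dQ_h}{d\mu}(t)}\,\xi_{t+h}.
\]
Then $\|F_h-F_0\|=H(\PP_0,\PP_h)=:H$.

(i) Take for $M$ a linear form of dual norm one that attains the norm of $\int\Delta_h\,dQ$. Replacing $\psi$ by $M\psi$ preserves $A$ and does not increase $B$, so we may assume that $\psi$ is real. Suppose first that it is bounded. For bounded self-adjoint $L$, let $V$ act on $L_2(\mu;\cH)$ by $(VF)(t)=\{L-\psi(t)\}F(t)$. Then
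\[
\int\Delta_h\,dQ=\langle F_h,VF_h\rangle-\langle F_0,VF_0\rangle=\langle F_h-F_0,V(F_h+F_0)\rangle.
\]
We have $\|VF_0\|=\sqrt{R_\psi(L)}$ and
\[
\|VF_h\|=\Big(\int\|\{L-\psi(\theta-h)\}\xi_\theta\|^2dQ\Big)^{1/2}\le\sqrt{R_\psi(L)}+\sqrt B.
\]
Hence $|\int\Delta_h\,dQ|\le H\{2\sqrt{R_\psi(L)}+\sqrt B\}$, and Lemma~\ref{lem:var} gives the claim. For unbounded $\psi$, apply this to $\psi_N$. Truncation increases neither $\cS_Q$ nor $B$, and $A$ converges by dominated convergence.

(ii) The map $\sqrt{\cS_Q}$ is a seminorm. Taking $L=0$ in Lemma~\ref{lem:var} shows that it is bounded by the $L_2(Q)$ norm. It therefore suffices to treat $\psi=\phi$. The vector field $\langle\xi,(L-\phi)\xi\rangle\,a$, extended by zero, is Lipschitz and compactly supported, so its divergence integrates to zero. Write $\partial_a\xi=\sum_ja_j\partial_j\xi$. Since $\|\xi\|=1$, we have $\langle\xi,\partial_a\xi\rangle=0$ almost everywhere. It follows that
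\[
\int a^\top\nabla\phi\,d\theta=\int\big\langle(L-\phi)\xi,\ (\dv a)\xi+2\partial_a\xi\big\rangle\,d\theta.
\]
The second vector has squared norm $(\dv a)^2+a^\top\cI a$. Apply the Cauchy--Schwarz inequality with weights $q$ and $1/q$, and minimize over $L$.

(iii) The squared distance from $\xi_{t+h}$ to the line spanned by $\xi_t$ is $1-\rho(t,t+h)^2$. Thus $H^2\ge\int\{1-\rho(\theta-h,\theta)^2\}\,dQ$. By the Cauchy--Schwarz inequality,
\[
A-B\le\int\|\Delta_h(\theta)\|^2\Big[\frac1{4\{1-\rho(\theta-h,\theta)^2\}}-1\Big]dQ(\theta).
\]
Now use $[\sqrt A-\sqrt B]_+^2\le[A-B]_+$. The supremum in the statement does not depend on the parametrization.\qed

\subsection{Proof of Theorem~\ref{thm:fourier}}
We complexify $\cH$. Let $q$ be the density of $Q$. Put $F(t)=\sqrt{q(t)}\,\xi_t$ on $\Theta$ and $F=0$ elsewhere. Let $\widehat F$ be its Fourier--Plancherel transform in $L_2(\R^d;\cH)$, and set $\sigma_Q(w)=\|\widehat F(w)\|^2$. This is a probability density, and
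\[
\aff(\PP_0,\PP_h)=\int\langle F(t+h),F(t)\rangle\,dt=\int e^{ih^\top w}\sigma_Q(w)\,dw.
\]
For any unitary operator $U$ on $\cH$, Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:unitary}
\Big|\int e^{-i\omega^\top t}\langle U\xi_t,\xi_t\rangle\,dQ(t)\Big|=\Big|\int\langle U\widehat F(w+\omega),\widehat F(w)\rangle\,dw\Big|\le\mathfrak a(\sigma_Q,\omega).
\end{equation}
Taking $U$ to be multiplication by $e^{iT}$ proves (i).

For (ii), use $y^2\ge2\varepsilon^{-2}(1-\cos\varepsilon y)$ and the spectral theorem. Then apply \eqref{eq:unitary} with $U=e^{i\varepsilon L}$ and $\omega=\varepsilon b$, together with \eqref{eq:dual}:
\[
R_\psi(L)\ge\frac2{\varepsilon^2}\Big[1-\int\big\langle\cos\{\varepsilon(L-b^\top t)\}\xi_t,\xi_t\big\rangle\,dQ(t)\Big]\ge\frac2{\varepsilon^2}\,\E\{1-\cos(\varepsilon b^\top Z_{\sigma_Q})\}.
\]
As $\varepsilon\to0$, Fatou's lemma gives $R_\psi(L)\ge\E(b^\top Z_{\sigma_Q})^2$. Lemma~\ref{lem:var} and \eqref{eq:dual} finish the proof.\qed

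\section{Proofs of asymptotic properties}
\subsection{Proof of Theorem~\ref{thm:lam}}
Let $R^*$ be the left side of \eqref{eq:lam}, and suppose first that $M=0$. Fix a point $u_0$ at which $g$ has Jacobian $D$. By homogeneity, for every $v$,
\begin{equation}\label{eq:blow}
g(ru_0+v)-g(ru_0)=r\{g(u_0+v/r)-g(u_0)\}\longrightarrow Dv\qquad(r\to\infty).
\end{equation}
Fix $r,N>0$, and let $Q$ be uniform on $[-N,N]^d$, with density $q$. For large $n$, apply Theorem~\ref{thm:fourier} to the model $v\mapsto P_{n,ru_0+v}$, and call the resulting density $\sigma_n$. By (A1) and dominated convergence, its characteristic function satisfies
\[
\int\sqrt{q(v)q(v+h)}\,\rho_n(ru_0+v,ru_0+v+h)\,dv\longrightarrow\kappa(h)\prod_{j=1}^d\Big[1-\frac{|h_j|}{2N}\Big]_+.
\]
The limit is the characteristic function of a density $\sigma^{(N)}$, which does not depend on $r$. By L\'evy's continuity theorem, $\sigma_n\to\sigma^{(N)}$ weakly as $n\to\infty$, and $\sigma^{(N)}\to\sigma$ weakly as $N\to\infty$.

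Let $T_n$ be any estimators, and let $W_n=T_n-g_n(ru_0+v)$ with $v\sim Q$. Apply Theorem~\ref{thm:fourier}(i) to the statistic $\omega^\top\{T_n-g(ru_0)\}$ at frequency $D^\top\omega$. This gives
\[
\E\cos\omega^\top W_n\le\mathfrak a(\sigma_n,D^\top\omega)+\int\big|e^{i\omega^\top\{g_n(ru_0+v)-g(ru_0)-Dv\}}-1\big|\,dQ(v).
\]
By (A2), the last integral tends to a limit $\varepsilon_{r,N}(\omega)$ as $n\to\infty$. By \eqref{eq:blow}, $\varepsilon_{r,N}(\omega)\to0$ as $r\to\infty$. By \eqref{eq:var}, $\mathfrak a(\cdot,D^\top\omega)$ is weakly upper semicontinuous. Tonelli's theorem and Fatou's lemma now yield
\[
\liminf_{n\to\infty}\E\,\ell(W_n)\ge\int\big[1-\mathfrak a(\sigma^{(N)},D^\top\omega)-\varepsilon_{r,N}(\omega)\big]_+d\eta(\omega).
\]
The prior has bounded support and the estimators were arbitrary, so $R^*$ is at least the right side. Let $r\to\infty$ and then $N\to\infty$. Using Fatou's lemma, semicontinuity and \eqref{eq:dual}, we obtain
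\[
R^*\ge\int\{1-\mathfrak a(\sigma,D^\top\omega)\}\,d\eta(\omega)=\E\,\ell(DZ_\sigma).
\]

For general $M$, replace each $(Mz)_j^2$ by the smaller function $2\varepsilon^{-2}[1-\cos\{\varepsilon(Mz)_j\}]$. The new loss is of the type already treated. Let $\varepsilon\to0$ and use Fatou's lemma once more. The formula for squared loss follows from \eqref{eq:dual}.\qed

\subsection{Proof of Corollary~\ref{cor:iid}}
Take $P_{n,u}=P^n_{\theta_0+n^{-1/\alpha}u}$ and $g_n(u)=n^{1/\alpha}\{\psi(\theta_0+n^{-1/\alpha}u)-\psi(\theta_0)\}$. Then (A2) holds, and
\[
\rho_n(u,v)=\Big\{1-\frac{\Lambda(u-v)+o(1)}{2n}\Big\}^n\longrightarrow e^{-\Lambda(u-v)/2}.
\]
The function $e^{-\Lambda/2}$ is positive definite, being a limit of Gram kernels. It is also continuous and integrable. By Bochner's theorem and Fourier inversion, it is the characteristic function of a density. This density is symmetric, and it is $\alpha$-stable by homogeneity. Theorem~\ref{thm:lam} applies. If $\Lambda(h)=\gamma|h|^\alpha$, rescaling gives $\cI(\sigma)=(2/\gamma)^{2/\alpha}J_\alpha$, and \eqref{eq:intro} follows.\qed

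\subsection{Proof of Theorem~\ref{thm:sharp}}
A linear change of parameter reduces the claims to $C=I_d$. For $\alpha<2$, let $V$ be a positive stable variable with $\E e^{-sV}=e^{-s^{\alpha/2}}$ and density $p_V$. Then $\sigma$ is the density of $\sqrt{2V}\,G$, where $G\sim N(0,I_d)$ is independent of $V$.

(i) We first show that $f=\mathcal F^{-1}\sqrt\sigma$ is nonnegative. This is clear for $\alpha=2$, so let $\alpha\le1$. A function $p$ on $(0,\infty)$ is \emph{hyperbolically completely monotone} (HCM) if, for each $x>0$, the product $p(xz)p(x/z)$ is a completely monotone function of $z+1/z$. We use two published facts.
\begin{itemize}
\item The positive $\beta$-stable density is HCM if and only if $\beta\le1/2$ \citep[main theorem]{bs}.
\item Every HCM probability density is infinitely divisible \citep[Chapter 5]{bondesson}.
\end{itemize}
Substituting $y=1/V$ in $\sigma(w)=\E\{(4\pi V)^{-d/2}e^{-\|w\|_2^2/(4V)}\}$ gives
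\[
\sigma(w)=\sigma(0)\int_0^\infty e^{-y\|w\|_2^2/4}\,\widetilde p(y)\,dy,\qquad\widetilde p(y)\propto y^{d/2-2}p_V(1/y).
\]
Here $\widetilde p$ is a probability density, because $\kappa$ is integrable and so $\sigma(0)<\infty$. For fixed $x$, the product $\widetilde p(xz)\widetilde p(x/z)$ is a positive constant times $p_V(x^{-1}z)p_V(x^{-1}/z)$. Since $\alpha/2\le1/2$, the density $\widetilde p$ is HCM. It is therefore the law of $S_1+S_2$ for IID nonnegative $S_1,S_2$. These are positive almost surely, since their sum has no atom at zero. Hence
\[
\sqrt{\sigma(w)}=\sqrt{\sigma(0)}\;\E e^{-S_1\|w\|_2^2/4}.
\]
This is a positive multiple of the Fourier transform of a mixture of Gaussian densities. By uniqueness of Fourier transforms, $f\ge0$.

The root density of $u+Z_\sigma$ is therefore $f(\cdot-u)$. By Plancherel's theorem,
\[
\int f(y-u)f(y-v)\,dy=\int e^{i(u-v)^\top w}\sigma(w)\,dw=\kappa(u-v).
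\]
If $g(u)=Du$, the risk of $g(Y)$ is $\E\,\ell(DZ_\sigma)$ for every $u$. If $d=k=1$, then $g$ is Lipschitz with constant $\max_{D\in\mathcal D(g)}|D|$, so the squared risk of $g(Y)$ is at most $\max_DD^2\,\E Z_\sigma^2$. Both match \eqref{eq:lam}.

(ii) Observe $(V,Y)$, where $Y\mid V\sim N(u,(8V)^{-1}I_d)$. The affinity is $\E e^{-V\|u-v\|_2^2}=\kappa(u-v)$. The estimator $Y$ is unbiased, with covariance $\frac18\E V^{-1}I_d$, and
\[
\E V^{-1}=\int_0^\infty e^{-s^{\alpha/2}}ds=\Gamma(1+2/\alpha).
\]
By rotational symmetry, $\cI(\sigma)=JI_d$ for a scalar $J$. Let $\sigma_1$ be the first marginal of $\sigma$. The Cauchy--Schwarz inequality gives
\[
J\ge\Big(\int|\partial_1\sigma|\Big)^2\ge4\sigma_1(0)^2=\frac4{\pi^2}\Gamma(1+1/\alpha)^2.
\]
The function $\Gamma(1+2x)/\Gamma(1+x)^2$ increases on $(0,\infty)$ and equals $2$ at $x=1$. Since $\alpha>1$, it follows that $\frac18\E V^{-1}\le\frac{\pi^2}4\cdot\frac J4$. For $d\ge3$, Hardy's inequality and $\E\|G\|_2^{-2}=1/(d-2)$ give
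\[
\frac{dJ}4=\int\|\nabla\sqrt\sigma\|_2^2\ge\frac{(d-2)^2}4\int\frac{\sigma(w)}{\|w\|_2^2}\,dw=\frac{d-2}8\,\E V^{-1}.
\]
This yields the factor $d/(d-2)$.\qed

\section{Proofs related to the examples}
We twice use the following consequence of $(1-e^{-y})^{-1}\le1+1/y$:
\begin{equation}\label{eq:elem}
\frac1{4(1-e^{-y})}-1\le\frac{1-3y}{4y}\qquad(y>0).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:unif}}
For $s<t$, the affinity of one observation is $\sqrt{s/t}$. Thus \eqref{eq:intro} applies with $\alpha=1$, $\gamma=1/\theta_0$ and $J_1=1/2$, and gives $\theta_0^2/2$.

For $n$ observations, put $y=n\log(t/s)$. The squared affinity is $e^{-y}$, and $n(t-s)\le ty$. By Proposition~\ref{prop:compare}(iii) and \eqref{eq:elem},
\[
n^2[\sqrt A-\sqrt B]_+^2\le(\theta_0+c/n)^2\sup_{y>0}\frac{y(1-3y)}4=\frac{(\theta_0+c/n)^2}{48}.
\]

Finally, let $Z$ have the law \eqref{eq:bessel}, and observe $Y=\log\theta+2Z/n$. By Theorem~\ref{thm:sharp}(i), this model has affinity $(s/t)^{n/2}$, exactly that of the uniform sample. Project $e^Y$ onto $[\theta_0-c/n,\theta_0+c/n]$. By the mean value theorem, $n^2$ times the risk of this estimator is at most $4(\theta_0+c/n)^2\E Z^2=(\theta_0+c/n)^2/2$. A bound that depends only on the affinity kernel takes the same value in both models, and so cannot exceed this.\qed

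\subsection{Proof of Lemma~\ref{lem:pole}}
In Proposition~\ref{prop:compare}(iii), put $y=2|s-t|^\alpha$. By \eqref{eq:elem}, only $y<1/3$ contributes. The bound is then at most $\frac18(y/2)^{2/\alpha-1}\le\frac34\,6^{-2/\alpha}$.

Since $\kappa\ge0$, we have $\sigma\le\sigma(0)$. Plancherel's theorem gives
\[
J_\alpha\ge\frac{\int(\sigma')^2}{\sigma(0)}=\frac{\int_0^\infty h^2e^{-2h^\alpha}dh}{\int_0^\infty e^{-h^\alpha}dh}=\frac{\Gamma(3/\alpha)}{8^{1/\alpha}\,\Gamma(1/\alpha)}.
\]
By Stirling's formula, the right side is asymptotic to $3^{-1/2}(27/8)^{1/\alpha}(e\alpha)^{-2/\alpha}$ as $\alpha\to0$. On the other hand, substituting $x=h^\alpha$ and treating $x\le1$ and $x\ge1$ separately,
\[
W_\alpha\le\sup_{x>0}\tfrac12(1+1/x)\,x^{2/\alpha}e^{-2x}\le\max\{1,(e\alpha)^{-2/\alpha}\}.
\]
The last claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
The upper bound is Theorem~\ref{thm:main}. After an affine change of coordinates, $Q=N(0,I_d)$ and the $X_j\sim N(\theta_j,1/\gamma_j)$ are independent given $\theta$. Define $a_j>0$ by $\coth^2a_j=1+\gamma_j$.

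\paragraph{The coupling.}
First let $d=1$, and let $q$ be the standard normal density. Since $\rho(s,t)=e^{-\gamma(s-t)^2/8}$,
\[
\sqrt{q(s)q(t)}\,\rho(s,t)\propto\exp\big[-\{(s+t)^2+(1+\gamma)(s-t)^2\}/8\big].
\]
Mehler's formula states that suitably rescaled orthonormal Hermite functions $h_l$ satisfy
\[
\sum_{l\ge0}e^{-2l\zeta}h_l(s)h_l(t)=c(\zeta)\exp\Big[-\frac{\coth a}8\big\{(s+t)^2\tanh\zeta+(s-t)^2\coth\zeta\big\}\Big],\qquad\operatorname{Re}\zeta>0.
\]
Taking $\zeta=a$ shows that $\lambda_l\propto e^{-2la}$ and $e_l=h_l/\sqrt q$. Hence $\sqrt{q(s)q(t)}\,G_\tau(s,t)$ is proportional to the same sum at $\zeta=a(\frac12+i\tau)$. At this point,
\[
\operatorname{Re}\tanh\zeta=\frac{\sinh a}{\cosh a+\cos2a\tau},\qquad\operatorname{Re}\coth\zeta=\frac{\sinh a}{\cosh a-\cos2a\tau}.
\]
Thus $|G_\tau|^2\,dQ\,dQ$ is the standard bivariate normal law with correlation $\cos(2a\tau)/\cosh a$. For general $d$, it is the product of these laws over the coordinates.

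\paragraph{Hermite expansion.}
Write $\psi=\sum_\beta c_\beta\mathrm{He}_\beta$ in the orthonormal Hermite polynomials, and put $m_\beta=\prod_j(\cosh a_j)^{\beta_j}$. Two conditionally independent posterior draws have correlation $\gamma_j/(1+\gamma_j)=\sech^2a_j$ in coordinate $j$. Therefore
\[
\mathcal R_Q(\psi)=\sum_{\beta\ne0}c_\beta^2(1-m_\beta^{-2}).
\]
Let $Y_\beta$ be a sum of independent symmetric terms $\pm a_j$, with $a_j$ used $\beta_j$ times. Then $\prod_j\cos(2a_j\tau)^{\beta_j}=\E\cos(2\tau Y_\beta)$. By \eqref{eq:sech},
\[
\cS_Q(\psi)=\sum_{\beta\ne0}c_\beta^2\big(1-m_\beta^{-1}\,\E\sech Y_\beta\big).
\]
The two expansions agree on terms of degree one, which proves the claim for affine $\psi$.

\paragraph{Comparison of coefficients.}
Fix $\beta\ne0$. Write $m=m_\beta>1$ and $W=\cosh Y_\beta\ge1$. We have $\E W=m$. Since $\cosh2a\le\cosh^4a$, we also have $\E W^2\le(1+m^4)/2$. By the Cauchy--Schwarz inequality,
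\[
1-\E W^{-1}\ge\frac{\{\E(W-1)\}^2}{\E\{W(W-1)\}}\ge\frac{2(m-1)}{m^3+m^2+m-1}.
\]
Rearranging,
\[
1-m^{-1}\E W^{-1}\ge(1-m^{-2})\,\frac{m^3+m}{(m^3+m)+(m^2-1)}.
\]
The last fraction is at least $3/4$, because $m^3+m-3(m^2-1)=(m-2)^2(m+1)+(m-1)\ge0$. Summing over $\beta$ completes the proof.\qed

\end{document}
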